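# Learning the Flow Matching Map Can Require Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching (FM) regresses a velocity field whose ODE carries a source distribution to a target. The end-to-end analysis of Zhou & Liu (2025) passes through Grönwall's inequality and gives only a logarithmic bound for general targets of bounded support. We show that, for the transport map and for general sources, a logarithmic rate is unavoidable.

Let both distributions be supported on $[0,1]^d$, $d\ge2$. Let the target be arbitrary, and let the $q$-th moment of the source score, $q>1$, be bounded by a sufficiently large constant. The minimax squared $L^2$ error for learning the FM map from $n$ samples is then of exact order $(\log n)^{-q}$. Least squares over Lipschitz ReLU networks, with a small training noise and Euler sampling, attains this rate. The lower bound holds even if the source is known and the target has three atoms.

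For densities bounded above and below on the cube, with Hölder exponents $s_0,s_1\in(0,1]$, a polynomial rate is attainable if $s_0+s_1>1$ and impossible if $s_0+s_1<1$. Our lower bounds do not apply to a Gaussian source or to the Wasserstein error of the generated distribution.

## 1. Introduction

FM learns an ODE between two distributions by least squares regression (Liu et al., 2023; Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023). The source need not be Gaussian, so the method also applies to unpaired translation and domain adaptation. In those tasks, the object being learned is the map that assigns an output to each input.

Zhou & Liu (2025) analyze FM end to end for a Gaussian source. They bound the $L^2$ distance between the learned and exact flow maps, and deduce a Wasserstein bound. The estimate is exponential in the Lipschitz constant of the velocity. Under bounded support alone, this leads them to stop at time $1-(\log n)^{-1/6}$, and their polynomial rate needs an extra regularity assumption.

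Is the exponential factor a weakness of the proof, or can the FM map really require exponentially many samples? We answer this question for compactly supported sources. Our contributions are:

- We find the minimax rate, up to constants, for arbitrary bounded targets and sources with a bounded score moment. It is logarithmic.
- We prove that a version of the Lipschitz network estimator of Zhou & Liu attains this rate.
- For Hölder densities bounded above and below, we locate the regularity threshold for polynomial rates.

### 1.1. Assumptions

Write $Q=[0,1]^d$. The source is $\pi_0$ and the target is $\pi_1$.

**Assumption 1.1** (Bounded support)**.** Both $\pi_0$ and $\pi_1$ are supported on $Q$.

**Assumption 1.2** (Score moment)**.** For some $q>1$, the source has a density $p_0$ with $p_0^{1/q}\in W^{1,q}(\mathbb R^d)$ and
$$\mathbb E_{\pi_0}|\nabla\log p_0|^q=q^q\int|\nabla p_0^{1/q}|^q\le I .$$

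**Assumption 1.3** (Nondegenerate Hölder densities)**.** For $i=0,1$, the law $\pi_i$ has a density $p_i\in C^1(Q)$ with $\frac12\le p_i\le2$ and $|p_i(x)-p_i(x')|\le|x-x'|^{s_i}$ on $Q$, where $s_i\in(0,1]$.

Let $\mathcal F_q(I)$ be the class of pairs satisfying Assumptions 1.1 and 1.2. For $q=2$, this is a bound on the Fisher information of the source. Let $\mathcal H(s_0,s_1)$ be the class satisfying Assumptions 1.1 and 1.3. No bound on the $C^1$ norms is imposed.

**Lemma 1.4.** *For every pair in either class, the FM map $\Phi$ of Section 2 is well defined.*

Given $n$ independent samples from each distribution, the minimax risk over a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf_{\widehat\Phi}\ \sup_{(\pi_0,\pi_1)\in\mathcal C}\mathbb E\|\widehat\Phi-\Phi\|^2_{L^2(\pi_0)} .$$

### 1.2. Main Results

All statements hold for sufficiently large $n$. Constants depend only on $d$ and the parameters of the class.

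**Theorem 1.5** (Sharp logarithmic rate)**.** *Let $d\ge2$ and $q>1$.*

*(a) Uniformly over $\mathcal F_q(I)$, the network estimator $\widehat\Phi_n$ of Section 3 satisfies*
$$\mathbb E\,W_2^2(\widehat\Phi_{n\#}\pi_0,\pi_1)\le\mathbb E\|\widehat\Phi_n-\Phi\|^2_{L^2(\pi_0)}\le C(\log n)^{-q}.$$

*(b) If $I\ge I_0(d,q)$, then $\mathcal R_n(\mathcal F_q(I))\ge c(\log n)^{-q}$. The bound already holds for one known $C^\infty$ source and two candidate targets on the same three points, all chosen depending on $n$.*

Thus squared error $\delta$ requires $\exp(\Theta(\delta^{-1/q}))$ samples. In part (b), the target itself can be estimated in total variation at rate $n^{-1/2}$.

**Corollary 1.6** (Smooth sources)**.** *Let $d\ge2$ and $s>1$. Let $\mathcal C_s$ consist of the pairs satisfying Assumption 1.1 with $\|p_0\|_{C^s(\mathbb R^d)}\le H$, where $H\ge H_0(d,s)$. Then*
$$c(\log n)^{-s}\le\mathcal R_n(\mathcal C_s)\le C(\log n)^{-\min(s,2)} .$$

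These lower bounds use atoms and regions of low density. The next result uses neither.

**Theorem 1.7** (Threshold for polynomial rates)**.** *Let $d\ge2$.*

*(a) If $s_0+s_1>1$, then $\mathcal R_n(\mathcal H(s_0,s_1))\le Cn^{-c}$.*

*(b) If $s_0+s_1<1$, then $\mathcal R_n(\mathcal H(s_0,s_1))\ge c(\log n)^{-40/(1-s_0-s_1)}$, even when the source is known.*

### 1.3. Related Work

**Analysis of ODE-based Models** Grönwall bounds for FM appear in Albergo & Vanden-Eijnden (2023) and Benton et al. (2024). Kunkel & Trabs (2025) offset the exponential factor with large networks and obtain nearly optimal rates for the generated distribution. Kunkel (2025) notes that a perturbed linear field attains the factor. Chewi et al. (2026) prove stability of the map from a Gaussian source when one of the targets is regular.

**Estimation of Transport Maps** The closest work is Mena et al. (2025). They obtain rates and central limit theorems for the FM map between strongly log-concave densities, and between smooth densities on a compact convex set. Balakrishnan (2026) derives lower bounds for transport maps from the difficulty of estimating the target in Wasserstein distance, which on a cube is possible at a polynomial rate.

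For a known source bounded above and below on $Q$, the optimal transport map is Hölder stable in the target (Delalande & Mérigot, 2023), so it can be learned at a polynomial rate. Theorem 1.7(b) therefore shows that the FM map can be superpolynomially harder to learn than the optimal one.

| | Main assumptions | Object | Result |
|---|---|---|---|
| Zhou & Liu (2025) | Gaussian source, bounded target | Distribution | Consistency |
| Mena et al. (2025) | Smooth densities | Map | Rates, limit laws |
| Theorem 1.5 | Assumptions 1.1, 1.2 | Map | Minimax rate $(\log n)^{-q}$ |
| Theorem 1.7 | Assumptions 1.1, 1.3 | Map | Threshold at $s_0+s_1=1$ |

*Table 1.* Statistical guarantees for FM.

**Rough Flows and Mixing** Our upper bound adapts the maximal-function method of Crippa & De Lellis (2008). Jabin (2016) uses random stretching to build irregular flows of Sobolev fields. Random-phase alternating shears are due to Pierrehumbert (1994), and negative moments of the separation are a standard tool for them (Blumenthal et al., 2023). Those constructions choose the velocity freely. Here it must be the conditional mean determined by two independent endpoints.

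## 2. Preliminaries

**Notations** We write $|\cdot|$ for Euclidean and operator norms and $e_i$ for coordinate vectors. The positive constants $c,C$ may change from line to line.

**Flow Matching** Let $X_0\sim\pi_0$ and $X_1\sim\pi_1$ be independent, and set
$$X_t=(1-t)X_0+tX_1,\qquad W=X_1-X_0,\qquad v^*(x,t)=\mathbb E[W\mid X_t=x].$$
For $t<1$, let $\rho_t$ be the density of $X_t$ and let $j_t=\rho_tv^*(\cdot,t)$. Then $|v^*|\le\sqrt d$ and $\partial_t\rho+\operatorname{div}j=0$.

A *flow* is a random absolutely continuous path $Z$ such that $Z_t$ has the law of $X_t$ for every $t$, and almost surely $\dot Z_t=v^*(Z_t,t)$ for almost every $t$. This notion does not depend on the version of $v^*$. A flow exists by the superposition principle: every narrowly continuous probability solution of a continuity equation with bounded Borel velocity is represented by such a path (Ambrosio et al., 2008, Theorem 8.2.1).

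If one map $\Phi$ satisfies $Z_1=\Phi(Z_0)$ almost surely for every flow, we call it the *FM map*. The construction commutes with invertible affine maps applied to both distributions. For product sources and targets, it acts separately on the factors.

**A Change of Variables** With $y=x/(1-t)$ and $\lambda=t/(1-t)$, the ODE becomes
$$\frac{dy}{d\lambda}=\frac{\int b\,p_0(y-\lambda b)\,\pi_1(db)}{\int p_0(y-\lambda b)\,\pi_1(db)},\qquad x=\frac{y}{1+\lambda}. \tag{1}$$

## 3. Approximation and Generalization

Following Tong et al. (2024), we add a small Gaussian noise during training. Set
$$h=n^{-1/(6(d+3)^2)},\qquad\gamma=C_dh^{-2},$$
with $C_d$ large. Let $\mathrm{NN}$ be the class of ReLU networks $v:\mathbb R^d\times[0,1]\to[-1,1]^d$ that are $\gamma$-Lipschitz in $(x,t)$ and have at most $n$ nonzero parameters.

Given samples $x_{0,k}$ and $x_{1,i}$, draw independent $t_k\sim\mathrm{Unif}[0,1]$ and $\xi_k\sim\mathcal N(0,I_d)$. Let $\widehat v$ be a measurable minimizer over $\mathrm{NN}$, up to error $1/n$, of
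$$\widehat{\mathcal L}(v)=\frac1{n^2}\sum_{i,k=1}^n\big|x_{1,i}-x_{0,k}-v\big((1-t_k)x_{0,k}+t_kx_{1,i}+h\xi_k,\ t_k\big)\big|^2 .$$
Define $\widehat\Phi_n(x)$ by $n$ Euler steps of size $1/n$ for $\widehat v$, started at $x$. Sampling uses neither noise nor early stopping.

Let $\rho^h_t,j^h_t$ be the convolutions of $\rho_t,j_t$ with $\mathcal N(0,h^2I_d)$. The population minimizer is $v_h=j^h/\rho^h$.

**Proposition 3.1.** *For pairs in $\mathcal F_q(I)$,*
$$\mathbb E\int_0^1\!\!\int\sup_{|x-x'|\le h^4}|\widehat v-v_h|(x',t)\ \rho^h_t(x)\,dx\,dt\le Ch^6 .$$

The proof is in Appendix A. The velocity is thus learned at a polynomial rate, and the logarithm enters through the dynamics.

## 4. Sampling

We replace the global Lipschitz constant by a random one along each trajectory.

**Lemma 4.1.** *Let $(\pi_0,\pi_1)\in\mathcal F_q(I)$. There are a version of $v^*$ bounded by $\sqrt d$ and a Borel function $G_t(x)\in[1,\infty]$ such that, for $\sigma=1-t>0$:*

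*(i) $|v^*(x,t)-v^*(x',t)|\le C\sigma^{-1}(G_t(x)+G_t(x'))|x-x'|$ and $\mathbb E\,G_t(X_t)^q\le C$;*

*(ii) $\|\rho^h_t-\rho_t\|_{L^1}+\|j_t^h-j_t\|_{L^1}\le Ch/\sigma$;*

*(iii) $\|\nabla v_h(\cdot,t)\|_{L^q(\rho_t^h)}\le C/\sigma$.*

**Proof Sketch for Theorem 1.5(a)** A polynomially small error becomes visible only after the integrated Lipschitz constant exceeds $c\log n$. By Markov's inequality, this happens before time $1-2^{-k}$ with probability $O((k/\log n)^q)$. After that time, trajectories move only $O(2^{-k})$. We then sum over $k$.

Theorem 1.7(a) rests on the following stability estimate.

**Proposition 4.2.** *If $s_0+s_1>1$, there is $\kappa\in(0,1]$ such that any two pairs in $\mathcal H(s_0,s_1)$ satisfy*
$$\|\Phi-\Phi'\|^2_{L^2(\pi_0)}\le C\max_i\|p_i-p_i'\|_\infty^{\kappa}.$$

The proofs are in Appendix B.

## 5. Lower Bounds

Both lower bounds make the exact FM dynamics perform a sequence of shears. For $\Lambda\ge1$, $\beta\in\{0,2\}$ and $\omega\in[0,2\pi]^2$, define $S_\omega(z,\varepsilon)=(z^+,\varepsilon)$ on $\mathbb R^2\times[0,1]$ by
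$$\begin{aligned}z_1^+&=z_1+(1+\varepsilon)\Lambda\big(\beta+\cos(z_2+\omega_1)\big),\\ z_2^+&=z_2+(1+\varepsilon)\Lambda\big(\beta+\cos(z_1^++\omega_2)\big).\end{aligned}$$
The coordinate $\varepsilon$ will be the unknown parameter of the target.

**Lemma 5.1** (Separation)**.** *There are absolute constants $\Lambda$ and $c_*>0$ with the following property. Let $0<\varepsilon\le c_*$, and let $\omega^0,\omega^1,\dots$ be independent and uniform. Suppose $P_k=(z^k,\varepsilon)$ and $P_k'=(z'^k,0)$ depend only on $\omega^0,\dots,\omega^{k-1}$, and*
$$|P_{k+1}-P'_{k+1}|\ge\tfrac12|S_{\omega^k}P_k-S_{\omega^k}P_k'|\qquad(k<K). \tag{2}$$
*If $K\ge\log_2(1/\varepsilon)$, then $\mathbb P(|z^K-z'^K|\ge c_*)\ge\frac12$.*

**Proposition 5.2** (Three atoms)**.** *Let $d\ge2$ and $q>1$. For every small $\varepsilon>0$, there are a $C^\infty$ source and two targets on the same three points, all supported on $Q$, with these properties. The source satisfies Assumption 1.2 with $I=C$, and*
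$$\|p_0\|_{C^q}\le C,\qquad\chi^2(\pi_1^\varepsilon\|\pi_1^0)\le C\varepsilon^2,\qquad\|\Phi_\varepsilon-\Phi_0\|^2_{L^2(\pi_0)}\ge c\big(\log\tfrac1\varepsilon\big)^{-q}.$$

**Proposition 5.3** (Nearly uniform densities)**.** *Let $d\ge2$ and $s=s_0+s_1<1$. For every small $\varepsilon>0$, there are two pairs in $\mathcal H(s_0,s_1)$ with the same source such that*
$$\chi^2(\pi_1^\varepsilon\|\pi_1^0)\le C\varepsilon^2,\qquad\|\Phi_\varepsilon-\Phi_0\|^2_{L^2(\pi_0)}\ge c\big(\log\tfrac1\varepsilon\big)^{-40/(1-s)}.$$

**Proof Sketch** With atoms $0,e_1,e_2$, equation (1) describes three copies of the source, one at rest and two moving along the axes. A thin corrugated pulse in a moving copy shears the particles that it passes. About $N$ pulses of frequency $N$ fit in a bounded region. Assumption 1.2 allows this region to have mass $N^{-q}$, and $N\asymp\log(1/\varepsilon)$ pulses separate the two maps.

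For Proposition 5.3, we perturb both densities by oscillations in the angle around the center of the cube. They stay in phase along lines through the center. This creates shears of amplitude about $N^{-s}$ and wavelength $1/N$, which are strong when $s<1$.

The proofs are in Appendix C.

## 6. Conclusion

For compactly supported distributions in dimension at least two, exponential amplification of errors can be intrinsic to the FM map. A $q$-th moment bound on the source score gives the exact minimax rate $(\log n)^{-q}$, and Lipschitz networks attain it. For nondegenerate Hölder densities, the threshold for polynomial rates is one derivative in total. We leave open the borderline case $s_0+s_1=1$ and the exact rate below it.

## A. Proof of Proposition 3.1

Let $\mathcal B=[-1,2]^d$ and $\mathcal B'=[-\frac12,\frac32]^d$. The mass of $\rho^h_t$ outside $\mathcal B'$ is at most $2de^{-1/(8h^2)}$. This is smaller than every power of $h$, and we absorb it below.

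The vector $v_h(x,t)$ is the mean of $W$ under the tilt $\exp(-|x-X_t|^2/2h^2)$. Since $W$ and $X_t$ are bounded, differentiation gives
$$\begin{aligned}&|\nabla v_h|\le Ch^{-2},\quad|\nabla^2v_h|\le Ch^{-4}&&\text{on }\mathbb R^d,\\ &|\partial_tv_h|+|\nabla\log\rho^h|\le Ch^{-2}&&\text{on }\mathcal B.\end{aligned}\tag{3}$$

**Approximation.** Interpolate $v_h$ linearly on the Freudenthal triangulation of $\mathcal B\times[0,1]$ with mesh $1/\lceil n^{1/(d+3)}\rceil$, and clip the spatial input to $\mathcal B$. The partial derivatives of the interpolant are difference quotients of $v_h$, so it is $\gamma$-Lipschitz.

Each nodal function is a rescaled translate of $(1+\min(0,\min_iz_i)-\max(0,\max_iz_i))_+$, a ReLU network of fixed size. There are $o(n)$ nodes. The interpolant therefore lies in $\mathrm{NN}$, and its error on $\mathcal B$ is at most $C\gamma n^{-1/(d+3)}$.

**Generalization.** Let $\mathcal L=\mathbb E\widehat{\mathcal L}$. Grouping the pairs $(i,k)$ by $i-k \bmod n$ writes $\widehat{\mathcal L}$ as an average of $n$ empirical means. Each has $n$ independent, identically distributed terms in $[0,4d]$.

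On $\mathcal B\times[0,1]$, the bounded $\gamma$-Lipschitz functions have a uniform $\delta$-cover of log-cardinality at most $C(\gamma/\delta)^{d+1}$. Hoeffding's inequality with $\delta=\gamma n^{-1/(d+3)}$ gives
$$\mathbb E\sup_{\mathrm{NN}}|\widehat{\mathcal L}-\mathcal L|\le C\gamma n^{-1/(d+3)}=Ch^{6d+16}.$$
Put $e=\widehat v-v_h$. Since $v_h$ is the regression function,
$$\mathbb E\int_0^1\|e\|^2_{L^2(\rho^h_t)}dt=\mathbb E\mathcal L(\widehat v)-\mathcal L(v_h)\le Ch^{6d+16}. \tag{4}$$

**Local supremum.** The function $e$ is bounded and $Ch^{-2}$-Lipschitz in space. If $|e(x',t)|=m$, then $|e|\ge m/2$ on the ball of radius $cmh^4\le h^4$ around $x'$. Hence
$$\sup_{B(x,h^4)}|e|^{d+2}\le Ch^{-4d}\int_{B(x,2h^4)}|e|^2 .$$
For $x\in\mathcal B'$, the density $\rho^h_t$ varies by a bounded factor on the larger ball, by (3). Integrate against $\rho^h_t(x)\,dx\,dt$, and apply Fubini's theorem and (4). Jensen's inequality finishes the proof, because $6d+16\ge6(d+2)$. $\square$

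## B. Upper Bounds

### B.1. Proof of Lemma 4.1

Let $\varphi=p_0^{1/q}$, taken to vanish outside $Q$. Since $q>1$, there is $M\ge0$, possibly infinite on a null set, with $\|M\|_q\le C\|\nabla\varphi\|_q$ and
$$|\varphi(a)-\varphi(a')|\le|a-a'|\,(M(a)+M(a'))$$
(Hajłasz, 1996). Fix $t<1$, write $\|\cdot\|$ for the $L^q(\pi_1)$ norm in $b$, and set
$$u_x(b)=\sigma^{-d/q}\varphi\Big(\frac{x-tb}\sigma\Big),\qquad U(x)=\Big\|\sigma^{-d/q}M\Big(\frac{x-tb}\sigma\Big)\Big\|.$$
Then $\|u_x\|^q=\rho_t(x)$ and $\int U^q\,dx=\|M\|_q^q\le C$. Where $0<\rho_t<\infty$, define
$$\nu_x=\frac{u_x^q\,\pi_1}{\rho_t(x)},\qquad v^*(x,t)=\int\frac{b-x}\sigma\,\nu_x(db),\qquad G_t(x)=1+\frac{U(x)}{\|u_x\|}.$$
Elsewhere set $v^*=0$ and $G_t=\infty$. The moment bound in (i) follows.

Hölder's inequality, applied to the normalized functions, gives
$$\|\nu_x-\nu_{x'}\|_{\mathrm{TV}}\le\frac{C\|u_x-u_{x'}\|}{\max(\|u_x\|,\|u_{x'}\|)}\le C\frac{|x-x'|}\sigma\big(G_t(x)+G_t(x')\big).$$
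If $|x-x'|\le\sigma$, then $|b-x|/\sigma\le\sqrt d+1$ almost surely under both $\nu_x$ and $\nu_{x'}$. Thus
$$|v^*(x,t)-v^*(x',t)|\le C\|\nu_x-\nu_{x'}\|_{\mathrm{TV}}+|x-x'|/\sigma .$$
If $|x-x'|>\sigma$, use $|v^*|\le\sqrt d$. This proves (i).

Next, $p_0\in W^{1,1}$. Differentiating the integrals that define $\rho_t$ and $j_t$ gives
$$|\nabla\rho_t|+|\nabla j_t|\le C\sigma^{-1}\rho_t(x)\,\mathbb E\big[1+|\nabla\log p_0(X_0)|\ \big|\ X_t=x\big].$$
The right side has integral at most $C/\sigma$, which proves (ii). Convolving this inequality and using the quotient rule gives
$$|\nabla v_h(x,t)|\le C\sigma^{-1}\mathbb E\big[1+|\nabla\log p_0(X_0)|\ \big|\ X_t+h\xi=x\big].$$
Jensen's inequality proves (iii). $\square$

**Proof of Lemma 1.4 for $\mathcal F_q(I)$.** Couple two flows conditionally independently given a common starting point. By (i), the coefficient $(G_t(Z_t)+G_t(Z'_t))/(1-t)$ is almost surely integrable on each $[0,T]$ with $T<1$. Grönwall's inequality and continuity give $Z=Z'$. Hence the flow is unique in law and is a function of its starting point. $\square$

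### B.2. Proof of Theorem 1.5(a)

Let $Z$ be the exact flow and $\widehat Y$ the linearly interpolated Euler path, both started at a fresh $X_0\sim\pi_0$. Let $Y$ solve $\dot Y=v_h(Y,t)$ with $Y_0\sim\rho_0^h$. Since $v_h$ is bounded and Lipschitz in space, $Y_t\sim\rho^h_t$. By Lemma 4.1(ii), we can couple the starting points, independently of the training data, so that $\mathbb P(Y_0\ne X_0)\le Ch$.

**Comparing $Z$ and $Y$.** Let $\Gamma=h^{-1/(2q)}$, and consider times with $\sigma=1-t\ge\sqrt h$. Lemma 4.1(i) gives
$$|\dot Z-\dot Y|\le a_t|Z-Y|+r_t,$$
where
$$\begin{aligned}a_t&=C\sigma^{-1}\big(G_t(Z_t)\wedge\Gamma+G_t(Y_t)\wedge\Gamma\big),\\ r_t&=2\sqrt d\,\mathbb 1\{G_t(Z_t)\vee G_t(Y_t)>\Gamma\}+|v^*-v_h|(Y_t,t).\end{aligned}$$
By Lemma 4.1(ii), the laws of $Z_t$ and $Y_t$ are within $C\sqrt h$ in total variation, and $\int|j^h_t-v^*\rho^h_t|\le C\sqrt h$. Therefore $\|a_t\|_{L^q}\le C/\sigma$ and $\mathbb Er_t\le C\sqrt h$.

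**Comparing $Y$ and $\widehat Y$.** Put
$$b_t=|\nabla v_h(Y_t,t)|+C,\qquad\widehat r_t=\sup_{B(Y_t,h^4)}|\widehat v-v_h|(\cdot,t).$$
The Euler defect is at most $C\gamma/n\le Ch^6$. As long as $|\widehat Y-Y|\le h^4$, the second derivative bound in (3) gives
$$\Big|\frac d{dt}(\widehat Y-Y)\Big|\le b_t|\widehat Y-Y|+\widehat r_t+Ch^6 .$$
Here $\|b_t\|_{L^q}\le C/\sigma$ by Lemma 4.1(iii), and $\mathbb E\int_0^1\widehat r_t\,dt\le Ch^6$ by Proposition 3.1.

**Summing over time scales.** With probability at least $1-Ch^{1/4}$,
$$Y_0=X_0,\qquad\int_0^{1-\sqrt h}r_t\,dt\le h^{1/4},\qquad\int_0^1\widehat r_t\,dt\le h^5. \tag{5}$$
For $0\le k\le\bar k=\lfloor\frac12\log_2(1/h)\rfloor$, let $J_k=\int_0^{1-2^{-k}}(a_t+b_t)\,dt$. Minkowski's inequality gives $\|J_k\|_{L^q}\le Ck$.

Let $k_*$ be the largest $k\le\bar k$ with $J_k\le\frac18\log(1/h)$. On the event (5), Grönwall's inequality gives, up to time $1-2^{-k_*}$,
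$$|Z-Y|\le h^{1/8},\qquad|\widehat Y-Y|\le Ch^{5-1/8}<h^4 .$$
The strict inequality shows that the restriction $|\widehat Y-Y|\le h^4$ is never violated on this interval.

All speeds are at most $\sqrt d$. So $|\widehat Y_1-Z_1|\le C(h^{1/8}+2^{-k_*})$ on (5), and $|\widehat Y_1-Z_1|\le2\sqrt d$ always. By Markov's inequality,
$$\mathbb E\,4^{-k_*}\le4^{-\bar k}+\sum_{k<\bar k}4^{-k}\Big(\frac{C(k+1)}{\log(1/h)}\Big)^q\le C(\log n)^{-q}.$$
This proves the bound for the map. The Wasserstein bound follows from $\Phi_\#\pi_0=\pi_1$. $\square$

### B.3. Proof of Proposition 4.2 and Theorem 1.7(a)

**A formula for the velocity.** For $x\in(0,1)^d$ and $t\in(0,1)$, put $\tau=\min(t,1-t)$ and $m_i=\min(x_i,1-x_i,\tau)$. The endpoints $a=x-tw$ and $b=x+(1-t)w$ lie in $Q$ exactly when each $w_i$ lies between
$$w_i^-=\max\Big(\frac{-x_i}{1-t},\frac{x_i-1}t\Big)\quad\text{and}\quad w_i^+=\min\Big(\frac{x_i}t,\frac{1-x_i}{1-t}\Big).$$
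This interval contains $0$ and has length $m_i/(t(1-t))$. Its endpoints are $1/\tau$-Lipschitz in $x_i$. Parametrize it affinely by $r_i\in[0,1]$, and let $F_0(r)=p_0(a)$ and $F_1(r)=p_1(b)$. Then
$$v_i^*=w_i^-+(w_i^+-w_i^-)R_i,\qquad R_i=\frac{\int r_iF_0F_1\,dr}{\int F_0F_1\,dr}. \tag{6}$$

**Derivative bounds.** If $m_j=x_j$, then $(a_j,b_j)=(x_j(1-r_j)/(1-t),\ x_jr_j/t)$. If $m_j=t$, then $(a_j,b_j)=((x_j-tr_j)/(1-t),\ r_j)$. The other two cases are symmetric. In every case,
$$\partial_{x_j}F_l=\zeta_l(r_j)\,\partial_{r_j}F_l\qquad(l=0,1),$$
where $\zeta_l$ is affine and $|\zeta_l|\le1/m_j$. Also, the $s_l$-Hölder seminorm of $F_l$ in $r_j$ is at most $1$.

Young's inequality (Young, 1936) states that, for $\alpha+\alpha'>1$,
$$\Big|\int_0^1f\,dg\Big|\le C(\|f\|_\infty+[f]_{\alpha})\,[g]_{\alpha'},$$
where $[\cdot]_\alpha$ is the Hölder seminorm. Applying it in the variable $r_j$ gives $|\partial_jR_i|\le C/m_j$. Let $v'$ be the velocity of the second pair, and let $\epsilon=\max_i\|p_i-p_i'\|_\infty$. By (6),
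$$|v_i^*|\le\frac{2m_i}\tau,\qquad|\partial_jv^*_i|\le\frac{Cm_i}{\tau m_j},\qquad|v_i^*-v_i'|\le\frac{C\epsilon m_i}\tau. \tag{7}$$

When all $m_j=t$, we have $\zeta_1=0$, the seminorm of $F_0$ is at most $(2t)^{s_0}$, and $w_i^\pm$ are $2$-Lipschitz. In that region,
$$|\nabla v^*|\le Ct^{s_0-1}. \tag{8}$$

By (7) and (8), every interior point starts a unique solution, which stays in the open cube for $t<1$. Any pair satisfying Assumption 1.3 has Lipschitz densities, so this argument applies to it with exponents $1,1$ and pair-dependent constants. This proves Lemma 1.4 for all $s_0,s_1$.

**Stability.** Start both solutions $Z,Z'$ at a point of $[3\delta,1-3\delta]^d$, with $\delta$ small. For $t\le\delta$ all $m_j$ equal $t$, so (7) and (8) give $|Z_\delta-Z_\delta'|\le C\epsilon\delta$. Let
$$E(t)=\max_i\frac{|Z_{t,i}-Z'_{t,i}|}{m_i(Z_t,t)} .$$
While $E\le\frac12$, each $m_j$ on the segment between the two solutions is within a factor two of its value at $Z_t$. Moreover $|\frac d{dt}m_i(Z_t,t)|\le2m_i/\tau$. Thus (7) gives $E'\le C(E+\epsilon)/\tau$ almost everywhere.

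It follows that $E\le C\epsilon\delta^{-C_1}$ on $[\delta,1-\delta]$, provided this bound is below $\frac12$. For small $\epsilon$, choose $\delta=\epsilon^{1/(C_1+1)}$. Since speeds are bounded, $|Z_1-Z_1'|\le C\delta$. The excluded starting points have mass at most $C\delta$. This proves Proposition 4.2, which is trivial when $\epsilon$ is not small.

**Estimation.** Histograms with bins of side about $n^{-1/(4d)}$ estimate both densities with expected uniform error at most $Cn^{-c}$. Choose a pair from a countable dense subset of $\mathcal H(s_0,s_1)$ that is within $1/n$ of being uniformly closest to the histograms, and output its FM map. Proposition 4.2 and Jensen's inequality give Theorem 1.7(a). $\square$

## C. Lower Bounds

### C.1. Proof of Lemma 5.1

For a uniform angle $\omega$, real $a$ and $r>0$,
$$\mathbb E|a+r\cos\omega|^{-1/4}\le C\max(|a|,r)^{-1/4}. \tag{9}$$
This is immediate if $|a|\ge2r$. Otherwise, scale to $r=1$ and apply Hölder's inequality, with exponents $3$ and $3/2$, to $\int_{-1}^1|a+u|^{-1/4}(1-u^2)^{-1/2}du$.

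Fix $P=(z,\varepsilon)$ and $P'=(z',0)$. Write $\Delta=z-z'$ and $D=|P-P'|$, and use a superscript $+$ for their values after applying $S_\omega$. For a phase $\vartheta$ not depending on $\omega$,
$$\Delta_1^+=a+r\cos(\omega_1+\vartheta),\qquad a=\Delta_1+\beta\Lambda\varepsilon,\qquad r=\Lambda\big|(1+\varepsilon)e^{\mathrm i\Delta_2}-1\big|.$$

Suppose $D\le1$. Then $r\ge\Lambda\max(\varepsilon,|\Delta_2|/2)$, so $D\le|a|+5r$. By (9), $\mathbb E|\Delta_1^+|^{-1/4}\le CD^{-1/4}$.

Now condition on $\omega_1$. If $|\Delta_1^+|>1$, then $D^+>1$. Otherwise, the same calculation for the second shear gives $\mathbb E_{\omega_2}|\Delta_2^+|^{-1/4}\le C(\Lambda|\Delta_1^+|)^{-1/4}$. Hence
$$\mathbb E(D^+)^{-1/4}\le1+C\Lambda^{-1/4}D^{-1/4},$$
with $C$ independent of $\Lambda$.

If $D>1$, then $D^+\ge c\Lambda^{-2}$, because $S_\omega^{-1}$ is $C\Lambda^2$-Lipschitz.

Fix $\Lambda$ large and let $D_k=|P_k-P_k'|$. The two cases and (2) give
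$$\mathbb ED_{k+1}^{-1/4}\le\tfrac12\mathbb ED_k^{-1/4}+C_\Lambda .$$
Since $D_0\ge\varepsilon$, we obtain $\mathbb ED_K^{-1/4}\le1+2C_\Lambda$. By Markov's inequality, $D_K\ge2c_*$ with probability at least $\frac12$, for a suitable $c_*$. Finally, $|z^K-z'^K|\ge D_K-\varepsilon$. $\square$

### C.2. Proof of Proposition 5.2

We work in $[-20,20]^2$ and rescale to the unit square afterwards. For $d>2$, multiply the source by a fixed smooth density with smooth $q$-th root, and multiply the targets by a point mass.

**Construction.** The targets are
$$\pi_1^\varepsilon\propto100\,\delta_0+(1+\varepsilon)(\delta_{e_1}+\delta_{e_2})$$
and $\pi_1^0$. Their $\chi^2$ divergence is $O(\varepsilon^2)$.

Fix smooth functions $\phi,\psi\ge0$ with smooth $q$-th roots. Take $\phi\le1$, equal to $1$ on $[-2,2]$ and positive exactly on $(-3,3)$. Take $\psi$ positive exactly on $(0,1)$, with integral $1$.

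Let $J$ be minimal with $2^J\ge\log_2(1/\varepsilon)$. Put $N=100\Lambda2^J$ and $K=2^J+J$, and define the frequencies
$$N_k=N\,2^{-(k-2^J)_+}\qquad(0\le k\le K).$$
Then $N_{k+1}\ge N_k/2$, $N_K=100\Lambda$, and $\sum_{k<K}\Lambda/N_k\le0.02$.

Inside $[10,11]$, place consecutive intervals indexed by $(k,i)$, for $k<K$ and $i\in\{1,2\}$, in lexicographic order. Give interval $(k,i)$ the length $\Lambda/N_k$. Let $\psi_{k,i}$ be $\psi$ with its argument rescaled to this interval, so that $\int\psi_{k,i}=\Lambda/N_k$.

Draw independent uniform phases $\omega^k$, an index $\iota$ uniform on $\{1,2\}$, and $V\sim\mathrm{Unif}[0,5]$. With $i'=3-i$ and $l=-a_1-a_2$, define
$$g_0(a)=\phi(a_1)\phi(a_2),$$
$$g_i(a)=\phi(a_{i'})\Big[\sum_{k<K}\psi_{k,i}(l)\big(2+\cos(N_ka_{i'}+\omega_i^k)\big)+\mathbb 1\{i=\iota\}\,V\psi(l-11)\Big].$$
For $i=1,2$, the support of $g_i$ lies in $\{-15\le a_i\le-7,\ |a_{i'}|\le3\}$. The source is
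$$p_0=N^{-q}(g_0+100g_1+100g_2)+g_3,$$
where $g_3$ is the multiple of $\psi(a_1+6)\psi(a_2+6)$ that makes the total mass one.

All pieces have supports with disjoint interiors. Each derivative of $g_i$ or $g_i^{1/q}$ costs at most a factor $CN$. Hence $\|p_0\|_{C^q}\le C$ and $\int|\nabla p_0^{1/q}|^q\le C$, for every value of the random parameters.

**Exact dynamics.** Start (1) at a point of $[-1,1]^2$. Both coordinates of $y$ are nondecreasing, so the support conditions reduce (1) to
$$\frac{dy_i}{d\lambda}=\frac{F_i}{g_0(y)+F_1+F_2},\qquad F_i=(1+\varepsilon)\Big(\frac{g_0}{100}+g_i\Big)(y-\lambda e_i).$$
Both $g_1$ and $g_2$ are evaluated at the same value $l=\ell:=\lambda-y_1-y_2$, which is nondecreasing along the trajectory.

For $\lambda\le6$ we have $\ell\le8$, so no pulse is active. This part of the motion does not depend on the random parameters, and moves each coordinate by at most $0.12$. Afterwards $y_i-\lambda<-3$, so the terms $g_0(y-\lambda e_i)$ vanish permanently.

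While $y\in[-2,2]^2$, we have $d\ell/d\lambda=1/(1+F_1+F_2)$ and therefore $dy_i/d\ell=F_i$. Pulse $(k,i)$ thus leaves $y_{i'}$ fixed and increases $y_i$ by exactly
$$(1+\varepsilon)\frac\Lambda{N_k}\big(2+\cos(N_ky_{i'}+\omega^k_i)\big).$$
These increments sum to at most $0.12$ in each coordinate, so $|y_i|\le1.3$ until $\ell=11$.

In the variable $z=N_ky$, the $k$-th pair of pulses is exactly $S_{\omega^k}$ with $\beta=2$. Since $N_{k+1}\ge N_k/2$, condition (2) holds. Let $\bar y$ and $\bar y'$ be the positions at $\ell=11$ for the targets $\pi_1^\varepsilon$ and $\pi_1^0$. Lemma 5.1 gives
$$\mathbb P\big(|\bar y-\bar y'|\ge c_*/(100\Lambda)\big)\ge\tfrac12. \tag{10}$$

**The final atom.** For $\ell\ge11$, only $y_\iota$ moves. Differentiation shows that
$$\int_{y_\iota}^\infty\phi+(1+\varepsilon)V\int_0^{\ell-11}\psi$$
is conserved. Its value is $m-\bar y_\iota$, where $m=\int_0^\infty\phi\in(2,3)$. Almost surely one of two cases occurs.

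- If $(1+\varepsilon)V<m-\bar y_\iota$, then $y_\iota$ stays below $3$. Hence $x=y/(1+\lambda)\to0$.
- If $(1+\varepsilon)V>m-\bar y_\iota$, then $\ell$ stays below $12$. Hence $y_\iota=\lambda+O(1)$ and $x\to e_\iota$.

In both cases the trajectory stays where the denominator of (1) is positive and the field is smooth. It is therefore the unique solution, and it computes the FM map.

The two thresholds for $V$ are $(m-\bar y_\iota)/(1+\varepsilon)$ and $m-\bar y'_\iota$, both in $(0,5)$. Given the phases, the two maps choose different atoms with probability at least $(|\bar y-\bar y'|-10\varepsilon)/10$.

By (10), the maps differ with probability at least $c$ for each starting point in $[-1,1]^2$. On this square $p_0=N^{-q}$. Fubini's theorem gives a value of the random parameters with $\|\Phi_\varepsilon-\Phi_0\|_{L^2(\pi_0)}^2\ge cN^{-q}$, and $N\asymp\log(1/\varepsilon)$. $\square$

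### C.3. Proof of Proposition 5.3

Taking products with uniform laws reduces the claim to $d=2$. Translate the square to $[-\frac12,\frac12]^2$, and let $u$ be its indicator.

**Construction.** Let $\psi$ be as in C.2, and set
$$K=\lceil\log_2(1/\varepsilon)\rceil,\qquad\eta=K^{-3},\qquad N=K^{10/(1-s)},$$
$$\Psi(\theta)=-N^{-2}\frac{d^2}{d\theta^2}\Big(\psi(\theta/\eta)e^{\mathrm iN\theta}\Big)=\widetilde\psi(\theta/\eta)\,e^{\mathrm iN\theta}.$$
Then $\widetilde\psi=\psi+O(1/(N\eta))$ in every $C^m$ norm, and
$$\int\Psi\,d\theta=\int\theta\Psi\,d\theta=0. \tag{11}$$

For $k<K$ and $i\in\{1,2\}$, put $i'=3-i$ and $\alpha_{k,i}=\frac18+5(2k+i)\eta$. With independent uniform phases, define
$$\begin{aligned}g_{k,i}(a)&=A\,\psi\Big(\frac{-a_i-\alpha_{k,i}}\eta\Big)\operatorname{Re}\Big[e^{-\mathrm i\omega_i^k}\,\Psi\Big(\frac{a_{i'}}{a_i}\Big)\Big],\\ f_i(b)&=B\,\psi\Big(\frac{b_i-1/4}\eta\Big)\operatorname{Re}\Psi\Big(\frac{b_{i'}}{b_i}\Big).\end{aligned}$$
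These are supported within $o(1)$ of $-e_i/8$ and $e_i/4$, respectively. Take
$$p_0=u+\sum_{k,i}g_{k,i},\qquad p_1^\varepsilon=u+(1+\varepsilon)(f_1+f_2).$$

Set $A=c_0N^{-s_0}$ with $c_0$ small. We choose $B$ below so that $NAB\eta^3\asymp1$, which gives $BN^{s_1}\asymp K^9N^{s-1}=1/K$.

The two perturbations have integral zero by (11). Their sizes are $O(A)$ and $O(B)$, and their Lipschitz constants are $O(AN)$ and $O(BN)$. Their Hölder seminorms are therefore $O(c_0)$ and $O(1/K)$. So both pairs lie in $\mathcal H(s_0,s_1)$, and the targets have $\chi^2$ divergence $O(\varepsilon^2)$.

**Terms that vanish.** Expand the numerator and denominator of (1) bilinearly, at a point with $|x|_\infty\le0.01$.

- *The pair $(u,f_i)$.* The integral is restricted by $|x_j-tb_j|\le(1-t)/2$ for both $j$. If the constraint $j=i$ holds anywhere on the support, then $t\le0.68$. The constraint $j=i'$ then holds on the whole support. Integration in $b_{i'}$ gives zero by (11).
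- *The pair $(g_{k,i},u)$.* The constraints are $|x_j-(1-t)a_j|\le t/2$. The one for $j=i$ forces $t\ge0.18$, and the other then holds on the whole support. The weights are affine in $a$, so (11) again gives zero.
- *The pair $(g_{k,i},f_{i'})$.* The segment from $-e_i/8$ to $e_{i'}/4$ has sup-distance at least $1/12$ from the origin, so this term vanishes.
- *The pair $(g_{k,i},f_i)$.* Its support requires $x_i=(3t-1)/8+o(1)$, so it vanishes for $t\ge0.4$.

Now let $t\le0.4$, that is, $\lambda\le2/3$. Put $z=8Ny$ and consider $|z|\le10\Lambda K$, so that $|y|\le\eta$. The pair $(u,u)$ contributes $1$ to the denominator and $0$ to the numerator. The pair $(g_{k,i},f_i)$ contributes only in the window
$$|\lambda-4\alpha_{k,i}|\le8\eta .$$
These windows are disjoint and lexicographically ordered. Between them, $z$ is constant.

**One window.** Take $i=1$, the other case being symmetric, and write $\alpha=\alpha_{k,1}$ and $\omega=\omega^k_1$. Let $\theta=b_2/b_1$ and $a=y-\lambda b$. Then
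$$\frac{a_2}{a_1}=\theta+\delta,\qquad\delta=\frac{y_2-\theta y_1}{a_1}.$$
The numerator of (1) is $(1+\varepsilon)AB$ times
$$\iint b_1^2\,(1,\theta)\,\psi\Big(\frac{b_1-1/4}\eta\Big)\psi\Big(\frac{\lambda b_1-y_1-\alpha}\eta\Big)\operatorname{Re}\big[e^{-\mathrm i\omega}\Psi(\theta+\delta)\big]\operatorname{Re}\Psi(\theta)\,d\theta\,db_1 .$$
The domain has area $\eta^2$. On it, $0\le\theta\le\eta$ and $8a_1=-1+O(K^{-2})$. Since $N\ge K^{10}$, the following estimates hold together with their first derivatives in $z$:
$$N\delta+z_2=O(1/K),\qquad\delta/\eta=O(1/K),\qquad y_1/\eta=O(1/K).$$

The product of the two real parts splits into two terms. The first is
$$\tfrac12\psi(\theta/\eta)^2\cos(z_2+\omega)+O(1/K).$$
The second contains $e^{2\mathrm iN\theta}$. Its amplitude and the $z$-gradient of that amplitude have $\theta$-derivatives of size $O(1/\eta)$. One integration by parts therefore gains a factor $1/(N\eta)\le K^{-7}$.

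Thus, with errors measured in $C^1$ with respect to $(z,\varepsilon)$, the denominator is $1+O(AB\eta^2)$ and the numerator is
$$(1+\varepsilon)\,\mu(\lambda)\cos(z_2+\omega)\,e_1+O(AB\eta^2/K),$$
where
$$\mu(\lambda)=\tfrac12AB\eta\,\|\psi\|_2^2\int b_1^2\,\psi\Big(\frac{b_1-1/4}\eta\Big)\psi\Big(\frac{\lambda b_1-\alpha}\eta\Big)db_1\ge0.$$
The integral $\int\mu\,d\lambda$ does not depend on $\alpha$ and is comparable to $AB\eta^3$. Choose $B$ so that $8N\int\mu\,d\lambda=\Lambda$. In this window,
$$\frac{dz}{d\lambda}=8N(1+\varepsilon)\,\mu(\lambda)\cos(z_2+\omega)\,e_1+\mathcal E,\qquad\int\|\mathcal E\|_{C^1}\,d\lambda=O(1/K).$$

**Separation.** Apply Grönwall's inequality to the solution and to its derivative in $(z,\varepsilon)$. The map across the $k$-th pair of windows is then $S_{\omega^k}+O(1/K)$ in $C^1$, with $\beta=0$, on the convex set $\{|z|\le6\Lambda K\}\times[0,1]$. It depends on no phase other than $\omega^k$. Since $S_{\omega^k}^{-1}$ has bounded Lipschitz constant, (2) holds for large $K$.

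Each pair of windows moves $z$ by at most $5\Lambda$, so trajectories starting in $|z|\le1$ stay in this set. By Lemma 5.1, the trajectories for the two targets are at distance at least $c/N$ at $t=0.4$, with probability at least $\frac12$. Both are then within $O(K/N)$ of the origin.

For $t\ge0.4$ and $|x|_\infty\le0.01$, both velocities equal that of the uniform pair. This field is odd and uniformly Lipschitz there. For $t\le0.6$ this follows from (6) with $R_i=\frac12$, and for $t\ge0.6$ the field is $x/t$. The separation therefore persists, up to a constant factor, until $t=1$.

The starting set $|z|\le1$ has mass at least $cN^{-2}$. By Fubini's theorem, some choice of phases gives
$$\|\Phi_\varepsilon-\Phi_0\|^2_{L^2(\pi_0)}\ge cN^{-4}=cK^{-40/(1-s)}.\qquad\square$$

### C.4. Proof of the Remaining Main Results

Take $\varepsilon=n^{-1/2}$ in Proposition 5.2 or 5.3. The two laws $\mathbb P_\varepsilon,\mathbb P_0$ of the data satisfy $\mathrm{KL}\le n\chi^2\le C$. Hence
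$$\int\min(d\mathbb P_\varepsilon,d\mathbb P_0)\ge\tfrac12e^{-C}$$
by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6).

Both hypotheses have the same source, so every estimator satisfies, in $L^2(\pi_0)$,
$$\|\widehat\Phi-\Phi_\varepsilon\|^2+\|\widehat\Phi-\Phi_0\|^2\ge\tfrac12\|\Phi_\varepsilon-\Phi_0\|^2 .$$
The larger of its two risks is thus at least $\frac18e^{-C}\|\Phi_\varepsilon-\Phi_0\|^2$. This proves Theorems 1.5(b) and 1.7(b). Taking $q=s$ proves the lower bound in Corollary 1.6.

For the upper bound in the corollary, let $q=\min(s,2)$. Nonnegativity and Taylor's formula give
$$0\le p_0(x)-r|\nabla p_0(x)|+CHr^q\qquad\text{for all }r>0.$$
Optimizing in $r$ yields Glaeser's inequality $|\nabla p_0|\le Cp_0^{1-1/q}$. Hence $p_0^{1/q}$ is Lipschitz and supported on $Q$, so Theorem 1.5(a) applies. $\square$
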